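# The Optimal Cost of Path-sampling along Many Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio of a state-dependent importance sampler contains one normalizing constant per step. Blanchet and Liu (2007) estimated these constants by path-sampling and obtained a quadratic cost bound for a one-dimensional queue. They suggested that the method should do especially well in several dimensions, where the replications gather around a fluid limit. We determine how far this idea can go, in the worst case over samplers whose scores have second moments at most $\sigma^2$.

For any fixed collection of trajectories, the minimax mean square error of the log-likelihood ratios after $M$ draws and evaluations is asymptotic to $\sigma^2W^2/M$. Here $W$ is a vector-valued transport cost, and path-sampling on a network of chords attains the bound. For $n$ independent random walks of large length $T$ on $\mathbb Z^d$, with bounded nondegenerate steps and $\sigma\ge1$, we find the optimal cost up to constant factors, uniformly in $n$. Apart from generating the walks, any number of them can be weighted at the order of cost of one exactly when $d\le5$ if there is a drift, and exactly when $d\le3$ if there is none. The lower bounds cover all adaptive algorithms.

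## 1 Introduction

Consider a Markov chain with kernel $K$, started at $0$, and let $u$ be the probability that it reaches a set $A$ before a set $B$. Given an approximation $v$ to this probability as a function of the starting point, one simulates from

$$K_v(y,dz)=K(y,dz)\frac{v(z)}{w(y)},\qquad w(y)=\int K(y,dz)v(z).$$

A trajectory that reaches $A$ at time $T$ receives the weight $Z=\prod_{k<T}w(Y_k)/v(Y_{k+1})$. Suppose that sampling from $K_v$ is easy, but that $w$ is known only at $0$. To weight $n$ trajectories $Y^1,\dots,Y^n$, we must then estimate

$$\ell_j=\sum_{k<T_j}\log\frac{w(Y^j_k)}{w(0)},\qquad 1\le j\le n.\tag{1}$$

An error of $\varepsilon$ in $\ell_j$ changes the $j$-th weight by the factor $\exp(\varepsilon)$.

Blanchet and Liu (2007) write each term of (1) as a line integral of an expected score, and use one grid of such integrals for all replications. For the probability that a heavy-tailed G/G/1 delay exceeds $b$, they arrive at a cost of order $b^2$. They leave the choice of integration paths open. They expect a particular advantage in several dimensions, because the integrals remain one-dimensional and the trajectories stay near a fluid path. We ask which paths are best, whether another method could do better, and how many replications can share the same work.

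Theorem 1 answers the first two questions for arbitrary fixed trajectories. The best paths solve a transport problem with one commodity per replication. In the worst case over samplers with a given score bound $\sigma$, no adaptive algorithm improves on them, even in the asymptotic constant.

Our main result answers the third question. Take random walks of large length $T$ on $\mathbb Z^d$, with bounded steps and nonsingular covariance. For $\sigma\ge1\ge\varepsilon$, the worst-case number of draws needed for accuracy $\varepsilon$ has order $\sigma^2\Lambda/\varepsilon^2$, where $\Lambda$ is as follows.

| Drift | Dimension | Order of $\Lambda$ |
|---|---|---|
| nonzero | $d\le5$ | $T^4$ |
| nonzero | $d\ge6$ | $T^4+T^3\,(n\wedge T^{(d-1)/2})^{(d-3)/(d-1)}$ |
| zero | $d\le3$ | $T^3$ |
| zero | $d=4$ | $T^3\log(1+n\wedge T)$ |
| zero | $d\ge5$ | $T^3\,(n\wedge T^{(d-2)/2})^{(d-4)/(d-2)}$ |

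For comparison, integrating separately over every step of every trajectory gives $nT^4$. A fluid limit thus allows $T$ replications to be weighted for the price of one in every dimension. It allows arbitrarily many only up to dimension five.

These results count draws and function evaluations, and exclude arithmetic and the generation of the trajectories. As in Blanchet and Liu's error analysis, they concern the accuracy of individual weights. Estimating only the average weight may be cheaper, and so may a particular model with more structure.

Path-sampling goes back to thermodynamic integration and to Ogata (1989). Gelman and Meng (1998) optimize the path for a single ratio. For one-parameter Gibbs families, Kolmogorov (2018) and Guo et al. (2026) prove lower bounds for a single ratio against adaptive algorithms. Micaletto (2026) gives matching finite-sample bounds for one ratio among finitely many distributions with prescribed sample sizes. Xu (2019) optimizes a network of pairwise differences with independent Gaussian errors, and Everitt et al. (2017) reuse earlier samples along paths in parameter space. To our knowledge, the optimal dependence of problem (1) on $n$, $T$ and $d$ has not been determined before.

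Several tools are borrowed. The program defining $W$ is of the kind used in optimal design by Elfving (1952) and Sagnol (2011). Its dual is the vector Kantorovich–Rubinstein problem studied by Ciosmak (2021). Smoothing before transporting is the method of Ambrosio, Stra and Trevisan (2019). The critical dimension four and the exponent $1/(d-2)$ also govern the transport of a single Brownian occupation measure; see Huesmann, Mattesini and Trevisan (2023) and Mariani and Trevisan (2023). Treating the base measure as unknown follows Kong et al. (2003), and Micaletto also perturbs that measure to obtain a lower bound.

Section 2 gives the model and two examples. Section 3 solves the problem for fixed trajectories. Section 4 applies the solution to the queue and to many random trajectories. Section 5 proves the matching lower bounds.

## 2 The Model and Examples of Samplers

An *instance* is a $\sigma$-finite measure $\lambda$ together with a function $f(x,y)\ge0$, $y\in\mathbb R^d$, such that

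$$w(y)=\int f(x,y)\lambda(dx)\in(0,\infty).$$

A transition from $y$ is driven by a variate $X$ with law $\pi_y(dx)=f(x,y)\lambda(dx)/w(y)$. For instance, if $K$ is a random walk with increment law $\lambda$, then $f(x,y)=v(y+x)$.

The *score* is $s(x,y)=\nabla_y\log f(x,y)$, taken to be zero where it is undefined. The class $\mathcal F_\sigma$ consists of the instances for which $\log w$ is continuously differentiable and

$$\nabla\log w(y)=E_{\pi_y}s(X,y),\qquad E_{\pi_y}\big(e\cdot s(X,y)\big)^2\le\sigma^2\tag{2}$$

for all $y$ and all unit vectors $e$. All norms are Euclidean.

An algorithm is given the trajectories and $w(0)$. It may perform two operations.

* A *draw* chooses any $y$ and returns a fresh variate from $\pi_y$.
* An *evaluation* chooses any $x$ and $y$ and returns either $f(x,y)$ or one directional derivative $e\cdot s(x,y)$.

The choices may be randomized and adaptive, and variates may be reused. An algorithm has *budget* $M\ge1$ if it makes at most $M$ draws and at most $M$ evaluations. Path-sampling, bridge sampling and harmonic means all fit this description.

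For random trajectories, $Y^1,\dots,Y^n$ will be independent copies of a Markov chain $(Y_k:0\le k<T)$ on $\mathbb Z^d$, with $Y_0=0$ and steps bounded by a constant $C_0\ge1$. Let $M^*$ be the smallest budget of an algorithm that achieves

$$\frac1n\sum_{j=1}^nP\big(|\hat\ell_j-\ell_j|>\varepsilon\big)\le\frac1{10}\tag{3}$$

on every instance in $\mathcal F_\sigma$. The probability includes the randomness of the trajectories.

We prescribe the law of $Y$ separately from the instance, but every such pair comes from an importance sampler. Choose $c_*>0$ with $c_*w\le1$ on the reachable states. From position $y$, let the original chain produce a mark $x$ with subprobability $c_*f(x,y)\lambda(dx)$ and take an independent step of $Y$. With the remaining probability it moves to a cemetery $B$. Let $A$ mean survival for $T$ steps, and let $v$ be the indicator of the complement of $B$. Under $K_v$ the positions have the law of $Y$, the marks have the laws $\pi_{Y_k}$, and

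$$Z=\prod_{k<T}c_*w(Y_k).\tag{4}$$

An algorithm that inspects these marks is charged one draw for each.

Put $R=\sqrt T$. We describe the trajectories by a length $D\in[R,T]$ and a number $q\in[0,d)$, which plays the role of the codimension of a trajectory.

**(A1)** There are deterministic points $\bar y_0=0,\dots,\bar y_{T-1}$ with $\sum_k|\bar y_{k+1}-\bar y_k|\le C_0D$ and $E|Y_k-\bar y_k|^{d+3}\le C_0R^{d+3}$.

**(A2)** For $k<T$ and $1\le t\le2R$,
$$E\big(\#\{l\in[k,T):|Y_l-Y_k|\le t\}\,\big|\,Y_k\big)\le C_0\frac{TR}{D}\Big(\frac tR\Big)^{d-q}.$$

**(A3)** For some unit vector $e$, $P\big(|\sum_{k<T}e\cdot Y_k|\ge TD/C_0\big)\ge1/2$.

**(A4)** If $q\ge2$, then for all $z\in\mathbb R^d$ and $t\ge1$,
$$P\big(|Y_k-z|\le t\text{ for some }k\in[T/2,T)\big)\le C_0(t/R)^q.$$

Define

$$m=n\wedge R^q,\qquad G=\begin{cases}1,&q<2,\\ \log m,&q=2,\\ m^{1-2/q},&q>2,\end{cases}\qquad\Lambda=T^2D^2+T^3G.\tag{5}$$

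The positive constants $c$ and $C$ may change from line to line. They, and the meaning of "$T$ large", depend only on $d$, $q$ and $C_0$. In the examples they depend on the parameters of the chain.

**Example 1 (random walks).** Let $Y$ have bounded iid steps with mean $\theta$ and nonsingular covariance. Take $D=T$ if $\theta\ne0$, and $D=R$ otherwise. Take $q=d-2$ if $\theta=0$ and $d\ge3$, and $q=d-1$ otherwise. We check that (A1)–(A4) hold for $T$ large.

A walk with nonsingular covariance satisfies $\sup_yP(Y_k=y)\le Ck^{-d/2}$ (Esseen (1968)). If $Y_k=y$, then one half of the walk deviates from its mean by at least $|y-k\theta|/2$. Apply Hoeffding's inequality to that half and Esseen's bound to the other. This gives

$$P(Y_k=y)\le Ck^{-d/2}\exp(-c|y-k\theta|^2/k).\tag{6}$$

Condition (A1) holds with $\bar y_k=k\theta$. For (A2), note that $\sum_{l<T}P(|Y_l|\le t)\le Ct$ when $\theta\neq0$, by Hoeffding's inequality. When $\theta=0$, the $l$-th term is at most $C\min(1,t/\sqrt l)^d$. The sum is then at most $Ct^2$ for $d\ge3$, and at most $CtR$ for $d\le2$. These are the required bounds. Condition (A3) follows from the law of large numbers if $\theta\ne0$, and from the central limit theorem otherwise.

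For (A4), we may assume $q\ge2$ and $t\le R$. By (6), $\sum_{T/2\le k\le2T}P(Y_k=y)\le CR^{-q}$. So the expected time spent in the ball $B(z,Ct)$ during $[T/2,2T]$ is $O(t^dR^{-q})$. After entering $B(z,t)$, the walk stays in $B(z,Ct)$ for $t^{d-q}$ time units with probability at least $1/2$. This follows from the bounded steps if $d-q=1$, and from Kolmogorov's inequality if $d-q=2$. Comparing the two estimates proves (A4).

**Example 2 (state-dependent drift).** Let $Y$ have bounded steps with conditional mean $\theta(Y_k/T)$. Assume that $\theta(\cdot)$ is bounded and Lipschitz, and that $e\cdot\theta(\cdot)\ge c$ for some unit vector $e$. Put $\bar y_{k+1}=\bar y_k+\theta(\bar y_k/T)$. By Gronwall's inequality, $\max_k|Y_k-\bar y_k|$ is at most a constant times the maximal norm of the martingale part of $Y$. The maximal form of Azuma's inequality therefore gives (A1) with $D=T$. Azuma's inequality for $e\cdot(Y_l-Y_k)$ gives (A2) with $q=d-1$, and also (A3) for $T$ large.

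## 3 Ogata's Method on a Network

In this section the trajectories are arbitrary fixed finite sequences in $\mathbb R^d$. Let $S$ consist of $0$ and the visited points. Let $\nu(y)\in\mathbb R^n$ list the numbers of visits to $y$ by the $n$ trajectories. Thus $\ell=\sum_y\nu(y)\log(w(y)/w(0))$.

Orient each pair of distinct points of $S$ in one way, and call it a *chord*. A *flow* assigns a vector $J_{yz}\in\mathbb R^n$ to each chord, in such a way that

$$\sum_{(y,z)}J_{yz}\big(\varphi(z)-\varphi(y)\big)=\sum_y\nu(y)\varphi(y)\tag{7}$$

for every $\varphi:S\to\mathbb R$ with $\varphi(0)=0$. Its $j$-th coordinate carries one unit of mass from $0$ to each state of trajectory $j$. Put

$$W=n^{-1/2}\min_J\sum_{(y,z)}|z-y|\,|J_{yz}|.\tag{8}$$

A chord used equally by $p$ trajectories is charged only $\sqrt p$ times the price for one. This is how sharing enters the problem.

**Lemma 1** *We have*
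$$W=n^{-1/2}\sup_\psi\sum_y\nu(y)\cdot\psi(y),$$
*where the supremum is over 1-Lipschitz maps $\psi:\mathbb R^d\to\mathbb R^n$ with $\psi(0)=0$. It may be restricted to smooth bounded maps.*

**Proof.** Consider the maps $\psi:S\to\mathbb R^n$ that vanish at $0$, with the Lipschitz norm. Their difference quotients along chords embed them isometrically in a product of copies of $\mathbb R^n$ with the maximum norm. By (7), flows correspond to the linear extensions of $\psi\mapsto\sum_y\nu(y)\cdot\psi(y)$ to this product. The sum in (8) is the norm of the extension. The Hahn–Banach theorem now gives the formula for maps on $S$.

Kirszbraun's (1934) theorem states that a 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space. This gives the stated formula. For the last claim, project the values onto a large ball, mollify, and subtract the value at $0$. ■

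Let $\mathcal R_M$ be the infimum, over algorithms with budget $M$, of $\sup_{\mathcal F_\sigma}n^{-1}E|\hat\ell-\ell|^2$.

**Theorem 1** *For every $\sigma>0$ and $M\ge1$, path-sampling on chords gives an unbiased estimator with $n^{-1}E|\hat\ell-\ell|^2\le\sigma^2W^2/M$ throughout $\mathcal F_\sigma$. Moreover,*
$$\lim_{M\to\infty}M\mathcal R_M=\sigma^2W^2.$$

**Proof.** We may assume $W>0$. Take an optimal flow, and select the chord $(y,z)$ with probability $p_{yz}=|z-y||J_{yz}|/(\sqrt nW)$. Choose $U$ uniformly on the chord, draw $X$ from $\pi_U$, and form

$$V=\frac{J_{yz}}{p_{yz}}\,(z-y)\cdot s(X,U).$$

By (2) and (7), $EV=\ell$ and $E|V|^2\le n\sigma^2W^2$. The average of $M$ independent copies gives the upper bound. The lower bound takes four steps.

*Step 1: a random instance.* Fix $\gamma\in(0,1)$. Lemma 1 provides a smooth bounded $\gamma\sigma$-Lipschitz map $\psi$, with $\psi(0)=0$, such that the matrix $L=\sum_y\nu(y)\psi(y)^\top$ satisfies

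$$\operatorname{tr}L\ge\gamma^2\sigma\sqrt nW.$$

Let $\beta\sim N(0,M^{-1/2}I_n)$. Given $\beta$, let $\xi_1,\dots,\xi_N$ be iid $N(\beta,I_n)$. Let $\lambda$ be uniform on $\{1,\dots,N\}$, and put

$$f(i,y)=\exp\big(\psi(y)\cdot\xi_i-|\psi(y)|^2/2\big).$$

Then $w(0)=1$, and $e\cdot s(i,y)=\partial_e\psi(y)\cdot(\xi_i-\psi(y))$. The identity in (2) holds because $w$ is a finite sum of smooth positive functions.

The range of $\psi$ is bounded. Hence the uniform law of large numbers gives, as $N\to\infty$ and uniformly in $y$,

$$w(y)\to\exp(\beta\cdot\psi(y)),\qquad E_{\pi_y}(\xi_X-\psi(y))(\xi_X-\psi(y))^\top\to I+\beta\beta^\top.\tag{9}$$

In particular $\ell\to L\beta$. On the event $\Omega_0=\{\gamma^2(1+|\beta|^2)<1\}$, the instance almost surely belongs to $\mathcal F_\sigma$ for all large $N$.

*Step 2: an ideal experiment.* In this experiment, a draw at $y$ returns a uniform index among those not yet used in any operation. That index $i$ is given the vector $\xi_i=\beta+\psi(y)+\zeta_i$. All other indices have $\xi_i=\beta+\zeta_i$. The $\zeta_i$ are independent standard normal vectors.

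Compare the two joint laws of $\beta$, all the $\xi_i$, and the run of the algorithm. On the event that every draw returns an unused index, the real law has density

$$\Delta=\prod_t\frac{N_t}{N}\,\frac{\exp(\beta\cdot\psi(y_t))}{w(y_t)}$$

with respect to the ideal law. Here $y_t$ is the location of the $t$-th draw, and $N_t\ge N-2M$ is the number of indices unused at that time.

In the ideal experiment at most $M$ vectors are shifted, each by a bounded amount, and $\max_i|\zeta_i|=O(\sqrt{\log N})$. So the first limit in (9) still holds, and $\Delta\to1$ in probability. The total variation distance between the experiments is at most $E(1-\Delta)^+$. For fixed $M$ it tends to zero, uniformly over algorithms.

*Step 3: the error in the ideal experiment.* The indices returned by draws say nothing about $\beta$. An evaluation reveals $h\cdot(\beta+\zeta_i)$ for a known index $i$ and a known vector $h$. Remove from $h$ its projection on the vectors already used with $i$. If nothing remains, the evaluation is redundant; otherwise normalize the remainder.

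Each informative evaluation then gives $h\cdot\beta$ plus fresh standard normal noise, with $|h|=1$. The posterior law of $\beta$ is therefore normal, with precision matrix

$$\Pi=\sqrt M\,I+\sum hh^\top,\qquad\operatorname{tr}\Pi\le M+n\sqrt M.$$

By the Cauchy–Schwarz inequality, $(\operatorname{tr}L)^2\le\operatorname{tr}(L\Pi^{-1}L^\top)\operatorname{tr}\Pi$. Thus every estimator satisfies

$$E|\hat\ell-L\beta|^2\ge E\operatorname{tr}(L\Pi^{-1}L^\top)\ge\frac{\gamma^4\sigma^2nW^2}{M+n\sqrt M}.\tag{10}$$

*Step 4: return to $\mathcal F_\sigma$.* By (2), the vector $\ell$ lies in a fixed ball for all instances in $\mathcal F_\sigma$. We may project $\hat\ell$ onto this ball. The complement of $\Omega_0$ then contributes $o(1/M)$ to the left side of (10), by the Gaussian tail of $\beta$. On $\Omega_0$ the loss is bounded, so Steps 1 and 2 allow us to let $N\to\infty$. We obtain

$$\mathcal R_M\ge\frac{\gamma^4\sigma^2W^2}{M+n\sqrt M}-o(1/M).$$

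Let $M\to\infty$ and then $\gamma\to1$. ■

## 4 Optimal Path-sampling in Action

For one trajectory, $W=\sum_k|Y_k|$. The chords from $0$ give the upper bound, and $\psi(y)=|y|$ in Lemma 1 gives the lower bound. So it is optimal to integrate along straight lines from the starting point, whatever route the trajectory took.

For $d=1$ and any $n$, splitting a chord at intermediate points of $S$ does not increase the cost. The flow on the resulting chain is unique, and therefore

$$W=\int\Big(\frac1n\sum_jN_j(t)^2\Big)^{1/2}dt,$$

where $N_j(t)$ counts the states of trajectory $j$ that lie beyond $t$ as seen from $0$. Thus Blanchet and Liu's sorted grid is the right network. The optimal density of draws is proportional to this integrand, which depends on cumulative counts of visits.

Their analysis of the queue rests on their Lemma 1, which bounds the second moment of the score by $\tilde\kappa/(b'-y)^2$ with $b'=b+O(1)$. In the coordinate $\log(1-y/b')$, this is the bound in (2) with $\sigma^2=\tilde\kappa$. Suppose that a trajectory follows its fluid line, so that $T/b\to t>0$ and $\max_{k<T}|Y_k+\mu k|/b\to0$ for some $\mu>0$. Then

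$$W=\sum_{k<T}|\log(1-Y_k/b')|\sim b\int_0^t\log(1+\mu x)\,dx.$$

By Theorem 1, the minimax budget for mean square error $\varepsilon^2$ is asymptotic to $\tilde\kappa W^2/\varepsilon^2$ as $\varepsilon\to0$. Hence no method can improve on the order $b^2$ using that score bound alone.

We now turn to many random trajectories. For a function $h\ge0$ on $\mathbb R^d$, put

$$F_h(x)=\Big(\frac1n\sum_j\Big(\sum_kh(x-Y^j_k)\Big)^2\Big)^{1/2},\qquad\mathcal N(h)=E\int\Big(1+\frac{|x|}D\Big)F_h(x)\,dx.$$

Let $h_t(x)=t^{-d}I(|x|\le t)$ and $\bar h_r=\int_r^Rh_t\,dt$.

**Lemma 2** *Under (A1) and (A2), for $1\le r\le R$,*
$$\mathcal N(h_r)^2\le CT^2(R/r)^q,\qquad\mathcal N(\bar h_r)^2\le CT^2R^q\int_r^Rt^{1-q}\,dt.$$

**Proof.** Let $\Gamma=\{\bar y_k:k<T\}$ and $\omega(x)=(1+\operatorname{dist}(x,\Gamma)/R)^{d+3}$. The set $\Gamma$ is covered by $CD/R$ balls of radius $R$, and $1+|x|/D\le C(1+\operatorname{dist}(x,\Gamma)/R)$. Hence

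$$\int(1+|x|/D)^2\,\omega(x)^{-1}dx\le CDR^{d-1}.$$

Also $\omega(x)\le C\omega(y)$ whenever $|x-y|\le R$. So if $h$ is even and supported in $B(0,R)$, the Cauchy–Schwarz inequality gives

$$\mathcal N(h)^2\le CDR^{d-1}\int\omega\,EF_h^2\,dx\le CDR^{d-1}E\sum_{k\le l}\omega(Y_k)\,(h*h)(Y_l-Y_k).\tag{11}$$

Condition (A1) gives $E\omega(Y_k)\le C$. Together with (A2), this shows that for $1\le t\le R$,

$$DR^{d-1}E\sum_{k\le l}\omega(Y_k)I(|Y_l-Y_k|\le2t)\le CT^2R^qt^{d-q}.\tag{12}$$

For $t'\le t$ we have $(h_{t'}*h_t)(z)\le Ct^{-d}I(|z|\le2t)$. Taking $t'=t=r$ in this bound and using (11) and (12) proves the first claim. Integrating over $t'$ and $t$ gives

$$(\bar h_r*\bar h_r)(z)\le C\int_r^Rt^{1-d}I(|z|\le2t)\,dt,$$

and the second claim follows in the same way. ■

**Theorem 2** *Under (A1) and (A2), $EW\le C\sqrt\Lambda$ for every $n$. If $\sigma\ge1\ge\varepsilon$, then $M^*\le C\sigma^2\Lambda/\varepsilon^2$.*

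**Proof.** Let $\psi=(\psi_1,\dots,\psi_n)$ be smooth and 1-Lipschitz, with $\psi(0)=0$. Let $\psi^t(y)$ be its average over $B(y,t)$, with $\psi^0=\psi$. Put

$$\Phi(t)=n^{-1/2}\sum_y\nu(y)\cdot\psi^t(y).$$

We bound $\Phi(0)$ by passing through the scales $r$ and $R$.

First, $|\psi(x)|\le|x|$, so the Cauchy–Schwarz inequality in $j$ gives

$$|\Phi(R)|\le C\int|x|F_{h_R}(x)\,dx.\tag{13}$$

Second, $|\partial_t\psi_j^t(y)|\le C\int|\nabla\psi_j(x)|h_t(x-y)\,dx$, and $\sum_j|\nabla\psi_j|^2\le d$. Integrate in $t$ and then apply the Cauchy–Schwarz inequality in $j$. This yields

$$|\Phi(R)-\Phi(r)|\le C\int F_{\bar h_r}(x)\,dx.\tag{14}$$

Third, $|\psi^r-\psi|\le r$, and so

$$|\Phi(r)-\Phi(0)|\le\sqrt n\,Tr,\qquad|\Phi(1)-\Phi(0)|\le n^{-1/2}\sum_y|\nu(y)|\le C\int F_{h_1}(x)\,dx.\tag{15}$$

The last inequality uses the disjoint open balls of radius $1/2$ around the lattice points.

None of these bounds depends on $\psi$, so Lemma 1 turns them into a bound on $W$. We take expectations using Lemma 2. The term (13) contributes at most $CTD$.

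If $q<2$, take $r=1$. Then (14) and the second bound in (15) contribute at most $CTR$.

If $q\ge2$, take $r=Rm^{-1/q}\in[1,R]$. Then (14) contributes at most $CTR\sqrt G$. Use the first bound in (15) when $m=n$, and the second when $m=R^q$. Either contributes at most $CTRm^{1/2-1/q}$. Adding the terms proves $EW\le C\sqrt\Lambda$.

Finally, $P(W>20EW)\le1/20$. Theorem 1 and Chebyshev's inequality therefore give (3) as soon as $M\ge8000\,\sigma^2(EW)^2/\varepsilon^2$. ■

## 5 Quantifying the Unavoidable Error

The hard instance in Theorem 1 was chosen after the trajectories, and the bound required $M\to\infty$. We now choose the instance before the trajectories and treat every $\varepsilon\le1$.

In this section $f$ is fixed and may be revealed to the algorithm, while $\lambda$ is unknown. The bounds therefore hold for the number of draws, even if evaluations are free.

**Theorem 3** *Under (A3), $EW\ge cTD$ and $M^*\ge c\sigma^2T^2D^2/\varepsilon^2$, for all $n$ and all $\sigma,\varepsilon>0$.*

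**Proof.** In Lemma 1 take $\psi_j(y)=\pm n^{-1/2}e\cdot y$, with the sign of $\sum_ke\cdot Y_k^j$. This gives $W\ge n^{-1}\sum_j|\sum_ke\cdot Y^j_k|$, which proves the first claim.

For the second, put $a(y)=\sigma\,e\cdot y/2$ and

$$f(x,y)=\exp\big(xa(y)-a(y)^2/2\big),\qquad\lambda=N(\beta,1).\tag{16}$$

Then $\log w(y)=\beta a(y)$ and $\pi_y=N(\beta+a(y),1)$. The instance belongs to $\mathcal F_\sigma$ when $|\beta|\le1$.

Compare $\beta=0$ with $\beta=M^{-1/2}$. The relative entropy between the two laws of the run is at most $1/2$. By Pinsker's inequality, so is their total variation distance.

Suppose that $M<(\sigma TD/(4C_0\varepsilon))^2$. When trajectory $j$ satisfies the event in (A3), the two values of $\ell_j$ differ by more than $2\varepsilon$. The two conditional error probabilities then add up to at least $1/2$. So the left side of (3) is at least $1/8$ for one of the two instances. ■

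The same pair shows that a quadratic cost can be necessary for estimating $u$ itself. Take Example 1 with $\theta\ne0$, $e=\theta/|\theta|$, $T\ge2$ and $\varepsilon\le1$. In (16), compare $\beta=0$ with $\beta_1=24\varepsilon/(\sigma|\theta|T^2)$, assumed to be at most $1$. Use a common $c_*$ in (4).

Both samplers have $|\ell_1|\le C\varepsilon$, so their relative variances are bounded uniformly in $T$. Under $\beta_1$ we have $E\ell_1\ge3\varepsilon$, so by Jensen's inequality the two values of $\log u$ differ by at least $3\varepsilon$. Estimating $\log u$ within $\varepsilon$, with probability above $3/4$ in both cases, thus requires more than $\beta_1^{-2}$ draws. In the scaling of the queue, $T=b$ and $\sigma=1/b$, this has order $b^2/\varepsilon^2$.

The second term of $\Lambda$ comes from perturbations concentrated near a single trajectory. Fix a smooth compactly supported function $\phi$ with $\int\phi^2=1$, dilated so that $4\int|\nabla\phi|^2\le1/8$. Let $B(0,\rho)$ contain its support, where $\rho$ depends only on $d$.

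**Lemma 3** *Assume $q\ge2$ and (A4). There is a constant $m_0$ for which the following holds when $m\ge m_0$.*

*There is a deterministic family of at most $CT^{d+1}$ Lipschitz functions $\chi_Q:\mathbb R^d\to[0,1]$. They all vanish on $B(0,\rho)$, and at most $C\log T$ of them are nonzero at any point. There are also coefficients $a_{jQ}\ge0$, depending on the trajectories, such that the functions $g_j=\sum_Qa_{jQ}\chi_Q$ satisfy:*

*(i) $\sum_Qa_{jQ}^2\le T$ for each $j$;*

*(ii) $\sum_jL_j(y)^2\le Cn/(TG)$ for every $y$, where $L_j(y)$ is the Lipschitz constant of $g_j$ on $B(y,\rho)$;*

*(iii) for each $j$, with probability at least $3/4$,*
$$\sum_{k<T}\ \min_{B(Y^j_k,\rho)}g_j\ge T/6.\tag{17}$$

**Proof.** Put $r_0=Rm^{-1/q}\ge1$. If $q>2$, use the single scale $r_0$. If $q=2$, use all scales $2^ir_0$ with $1\le2^i\le m^{1/4}$. Let $H$ be the number of scales; when $q=2$ it has order $\log m$. Every scale $r$ satisfies

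$$1/n\le(r/R)^q\le m^{-1/2}.\tag{18}$$

For each scale, partition $\mathbb R^d$ into cubes $Q$ of side $r$. Retain the cubes that meet $B(0,C_0T)$ and lie at distance more than $2\rho+r$ from $0$. With $Q^+$ denoting the $\rho$-neighborhood of $Q$, put

$$\chi_Q(x)=\big(1-\operatorname{dist}(x,Q^+)/r\big)^+.$$

Since $r\ge1$, a ball of radius $\rho$ meets the supports of at most $C$ such functions at each scale. The stated properties of the family follow.

Say that trajectory $j$ *visits* $Q$ if $Y^j_k\in Q$ for some $k\in[T/2,T)$. By (A4), this has probability at most $C_1(r/R)^q$ for a constant $C_1$. Call $Q$ *crowded* if more than $16(1+C_1)n(r/R)^q$ trajectories visit it. Set $a_{jQ}=1/H$ if $Q$ is retained, is not crowded, and is visited by $j$. Otherwise set $a_{jQ}=0$.

A trajectory visits at most $T$ cubes per scale, which gives (i).

For (ii), fix $y$. Let $I_{jr}$ indicate that $a_{jQ}>0$ for some cube of side $r$ whose function $\chi_Q$ has support meeting $B(y,\rho)$. Each $\chi_Q$ is $(1/r)$-Lipschitz, and the scales are dyadic. Hence

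$$L_j(y)^2\le\frac C{H^2}\Big(\sum_r\frac{I_{jr}}r\Big)^2\le\frac {C}{H^2}\sum_r\frac{I_{jr}}{r^2}.$$

Crowded cubes were discarded, so $\sum_jI_{jr}\le Cn(r/R)^q$. Therefore

$$\sum_jL_j(y)^2\le\frac{Cn}{H^2R^2}\sum_r(r/R)^{q-2}\le\frac{Cn}{TG}.$$

For (iii), fix $j$, a time $k\in[T/2,T)$ and a scale $r$. Let $Q$ be the cube of side $r$ that contains $Y^j_k$. If $Q$ is not retained, then $|Y_k^j|\le Cr$. By (A4) and (18), this has probability at most $Cm^{-1/2}$, which is at most $1/16$ for a suitable $m_0$.

Given trajectory $j$, the expected number of visitors to $Q$ is at most $1+C_1n(r/R)^q$. By (18) and Markov's inequality, $Q$ is crowded with probability at most $1/16$.

Thus $a_{jQ}=0$ with probability at most $1/8$. With probability at least $3/4$, this happens for at most half of the pairs $(k,r)$. There are at least $HT/3$ pairs, and each remaining pair contributes $1/H$ to the sum in (17). ■

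**Theorem 4** *Assume (A3) and (A4), and let $T$ be large. Then $EW\ge c\sqrt\Lambda$ for every $n$. If $\sigma\ge1\ge\varepsilon$, then $M^*\ge c\sigma^2\Lambda/\varepsilon^2$.*

**Proof.** If $q<2$ or $m<m_0$, then $\Lambda\le CT^2D^2$ and Theorem 3 applies. In the remaining case, Theorem 3 leaves only the term $T^3G$ to be proved.

By Lemma 3(ii), the map $(g_1,\dots,g_n)$ has Lipschitz constant at most $(Cn/(TG))^{1/2}$. Normalize it and insert it in Lemma 1. Property (iii) then gives $EW\ge c(T^3G)^{1/2}$.

For the bound on $M^*$, let the $\beta_Q$ be iid $N(0,T^{-1/2})$, independent of the trajectories. Put

$$g=\sum_Q\beta_Q\chi_Q,\qquad f(x,y)=\sigma^d\phi(\sigma(x-y))^2,\qquad\lambda(dx)=\exp(g(x))\,dx.$$

The law $\pi_y$ is supported in $B(y,\rho/\sigma)\subset B(y,\rho)$. In particular, $w(0)=1$ for every $\beta$.

The identity in (2) follows by differentiating under the integral sign. If $\sup|g|\le1$, then

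$$E_{\pi_y}|s(X,y)|^2\le4\exp(2)\,\sigma^2\int|\nabla\phi|^2\le\sigma^2,$$

so the instance belongs to $\mathcal F_\sigma$. Moreover,

$$P(\sup|g|>1)\le CT^{d+1}\exp\big(-c\sqrt T/\log^2T\big)\to0.\tag{19}$$

We now shift the prior, as in proofs of the van Trees inequality. Fix the trajectories and an algorithm that makes at most $M$ draws. Put $\eta=18\varepsilon/T$ and $a_j=(a_{jQ})_Q$. Replacing $\beta$ by $\beta+\eta a_j$ multiplies $w(y)$ by $E_{\pi_y}\exp(\eta g_j(X))$. So if (17) holds for $j$, then

$$\ell_j(\beta+\eta a_j)-\ell_j(\beta)\ge3\varepsilon\quad\text{for every }\beta.\tag{20}$$

Let $\mathcal H$ be the run of the algorithm on the instance $\beta$. Let $P_0$ be the law of $(\beta,\mathcal H)$, and let $P_j$ be the law of $(\beta-\eta a_j,\mathcal H)$. Given the first coordinate, a draw at $y$ has law $\pi_y$ under $P_0$. Under $P_j$ it has this law tilted by $\exp(\eta g_j)$. By Hoeffding's lemma, the relative entropy between the two is

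$$\log E_{\pi_y}\exp(\eta g_j)-\eta E_{\pi_y}g_j\le\frac18\Big(\frac{2\rho\,\eta L_j(y)}\sigma\Big)^2.$$

Writing $y_t$ for the location of the $t$-th draw, the chain rule gives

$$\mathrm{KL}(P_0\|P_j)\le\frac{\eta^2\sqrt T\,|a_j|^2}2+\frac{\rho^2\eta^2}{2\sigma^2}E_{P_0}\sum_tL_j(y_t)^2.$$

The last expectation is under the same law for every $j$. We can therefore average over $j$ and apply Lemma 3(i) and (ii):

$$\frac1n\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{162\,\varepsilon^2}{\sqrt T}+\frac{C\varepsilon^2M}{\sigma^2T^3G}.$$

Suppose that $T$ is large and $M\le c\sigma^2T^3G/\varepsilon^2$, with $c$ small. Then the right side is at most $1/8$. By Pinsker's and Jensen's inequalities, the average of the distances $\|P_0-P_j\|_{TV}$ is at most $1/4$.

Let $\delta_j$ be the probability that $|\hat\ell_j-\ell_j(\beta)|>\varepsilon$, given the trajectories. Consider the event that $\hat\ell_j$ is within $\varepsilon$ of the value of $\ell_j$ at the first coordinate of the pair. Its $P_0$-probability is $1-\delta_j$. If (17) holds for $j$, its $P_j$-probability is at most $\delta_j$, by (20). In that case

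$$\delta_j\ge\tfrac12\big(1-\|P_0-P_j\|_{TV}\big).$$

Average over $j$ and over the trajectories. By Lemma 3(iii), the mean error probability is at least $\frac12(\frac34-\frac14)=\frac14$. In view of (19), some instance in $\mathcal F_\sigma$ violates (3). ■

Combining Theorems 2 and 4 gives the main result.

**Corollary 1** *Assume (A1)–(A4), let $T$ be large, and let $\sigma\ge1\ge\varepsilon$. Then, for every $n\ge1$,*
$$c\,\frac{\sigma^2\Lambda}{\varepsilon^2}\le M^*\le C\,\frac{\sigma^2\Lambda}{\varepsilon^2}.$$
*Path-sampling on chords attains the upper bound. The lower bound holds for the number of draws of any adaptive algorithm, even one that knows $f$.*

Substituting the values of $D$ and $q$ from Example 1 in (5) gives the table in the Introduction. To see where dimension five comes from, take a walk with drift and $d\ge4$. The common fluid path costs $T^4$. The fluctuations around it cost $T^3G$, which increases with $n$ to $T^{(d+3)/2}$. This is $O(T^4)$ exactly when $d\le5$.

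For the state-dependent chains of Example 2, Theorems 2 and 3 give the same order $\sigma^2T^4/\varepsilon^2$ in this range of $T$, $\sigma$ and $\varepsilon$. This holds for all $n$ when $d\le5$, and for $n\le T$ in every dimension.
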